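# Least squares in weighted sum frames: the size of the plunge region and a nearly linear algorithm in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted sum frame enriches a Fourier or Chebyshev basis by multiplying it with several singular weights, possibly on an irregular domain. We study its least squares problem with $N$ unknowns in dimension $d\ge2$. We assume a convex index set, a regular grid with bounded oversampling, and weights that satisfy a scale-invariant analyticity condition off a set of codimension one. We prove that the matrix $A-AZ^*A$ of the AZ algorithm has numerical rank $\tilde O(N^{1-1/d})$. For bivariate polynomials enriched by $\sqrt{x^2+y^2}$, no bounded $Z$ gives a smaller exponent, so the AZ algorithm has quadratic cost. We then compute the Tikhonov regularized solution in $\tilde O(N^{2-2/d})$ exact arithmetic operations, which is nearly linear in two dimensions. In three dimensions the cost is nearly linear if the weights are singular only at points and along curves. The dependence on the regularization parameter and the accuracy is polylogarithmic.

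**AMS subject classifications.** 65F20, 65T40, 42C15

## 1. Introduction

A function with a known type of singularity can often be written as $w_1f_1+\dots+w_mf_m$, with known weights $w_i$ and unknown smooth factors $f_i$. This suggests approximating it in the *weighted sum frame* $w_1\Phi\cup\dots\cup w_m\Phi$, where $\Phi$ is a Fourier or Chebyshev basis. The resulting system $Ax=b$ is extremely ill-conditioned, but its regularized solutions can be very accurate [1].

The AZ algorithm of Coppé, Huybrechs, Matthysen and Webb [6] computes such a solution using a matrix $Z$ for which $A-AZ^*A$ has small numerical rank $R$. With $N$ unknowns and $O(N)$ samples, it takes $O(R)$ fast matrix-vector products and $O(NR^2)$ further operations. In [6, §5] it is applied to $\Phi\cup\sqrt{x^2+y^2}\,\Phi$ on a square and on a disk. The size of $R$, and hence the complexity, is left open there.

For a single Fourier basis on a planar domain, the rank was bounded in [14], which led to an $O(N^2\log^2N)$ algorithm. Other fast methods for a single basis use hierarchical matrices [13] or construct a different approximant [3, 17]. Bases enriched by a few extra functions are treated in [8], and a study of univariate sum frames is announced in [6]. We know of no rank bound and no nearly linear solver for multivariate sum frames. Their redundancy is present at every point of the domain, so the ill-conditioning is not confined to a layer near the singularities.

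We show that $R$ is at most $N^{1-1/d}$ up to logarithms, for the weights and discretizations of §2.1. This exponent is attained even for a point singularity. We then solve the problem at a much lower cost than that of $R$ products with $A$. The table lists exact arithmetic operations, without logarithmic factors.

| | $d=2$ | $d=3$ |
|---|---|---|
| AZ algorithm as in [6], with $R=N^{1-1/d}$ | $N^2$ | $N^{7/3}$ |
| $R$ products with $A$ | $N^{3/2}$ | $N^{5/3}$ |
| This paper, singular set of codimension 1 | $N$ | $N^{4/3}$ |
| This paper, singular set of codimension 2 | $N$ | $N$ |

The part of the solution that $Z$ misses is spanned by an explicit family of wave packets. We show that its coefficients can be found from a *sparse* positive definite system of order about $N^{1-1/d}$.

Several ingredients come from elsewhere. Wave packets are used to bound plunge regions in [10, 11]. Our pairing of spatial and frequency scales is that of Ying's butterfly algorithm [16]. Telescoping an operator across scales follows [2], and turning a fast multiplication into a sparse system with auxiliary unknowns follows [4]. For splines, where $A$ itself is sparse, sparsity in the AZ algorithm was exploited in [5].

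We state the algorithm and the results in §2. The rank bounds are proved in §3. The sparse system is constructed in §4 and solved in §5. Examples follow in §6, and we conclude in §7.

## 2. The wave packet AZ algorithm

### 2.1. Weighted sum frames

Fix $d\ge2$ and $m\ge1$, and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Distances are periodic and measured in the maximum norm. We collect the weights in a row vector $w=(w_1,\dots,w_m)$, scaled so that its Euclidean norm satisfies $|w|\le1$.

**Definition 2.1.** Let $\Sigma\subset\mathbb T^d$ be closed and nonempty. The weight $w$ is *admissible with singular set $\Sigma$* if there is $\gamma\in(0,1)$ such that, for every $\theta\notin\Sigma$, it extends holomorphically to the polydisc $|z-\theta|_\infty<\gamma\operatorname{dist}(\theta,\Sigma)$ and satisfies $|w(z)|\le\gamma^{-1}|w(\theta)|$ there.

We say that $\Sigma$ has *dimension at most $\sigma$* if it can be covered by $O(h^{-\sigma})$ cubes of side $h$, for $0<h\le1$.

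Admissible weights may jump across $\Sigma$ and may vanish on open sets. Restriction to a domain $\Omega$ is therefore included: multiply $w$ by the indicator of $\Omega$ and add $\partial\Omega$ to $\Sigma$.

We sample on a possibly shifted equispaced grid with $L\ge2$ points in each direction. The index set $\Lambda$ consists of the integer points of a convex subset of $(-L/2,L/2)^d$. We put $N=m|\Lambda|$ and assume throughout that $L^d=O(N)$. The least squares matrix is
$$A_{\theta,(i,\kappa)}=L^{-d/2}w_i(\theta)e^{2\pi\mathrm i\kappa\cdot\theta},\qquad 1\le i\le m,\quad\kappa\in\Lambda,$$
where $\theta$ runs over the grid.

Identify the grid with $G=\mathbb Z^d/L\mathbb Z^d$. Let $P$ be the orthogonal projection of $\ell^2(G;\mathbb C^m)$ onto the functions with frequencies in $\Lambda$, and let $Q=I-P$. The unitary DFT identifies a coefficient vector with a function $u=Pu$. Then
$$Au=wu,\qquad Z^*b=P(w^\dagger b),\tag{2.1}$$
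where $w^\dagger=w^*/|w|^2$, and $w^\dagger=0$ where $w=0$. This is the matrix $Z$ of [6, §5], written in an orthonormal basis.

For $0<\varepsilon\le1/2$, the regularized solution $u_\varepsilon$ is the minimizer of
$$F(u)=\|wu-b\|^2+\varepsilon^2\|u\|^2\qquad\text{subject to }u=Pu .$$

**Chebyshev bases.** Put $x_i=\cos2\pi\theta_i$, take $L$ even, and shift the grid by half a step. Take $w$, $b$ and $\Lambda$ invariant under all coordinate reflections. The normalized Chebyshev matrices are then the restrictions of (2.1) to even functions. By uniqueness $u_\varepsilon$ is even, and averaging an approximation over the reflections does not increase its error. All our upper bounds therefore apply to Chebyshev bases of tensor, total or Euclidean degree.

### 2.2. Main results

The $\varepsilon$-rank of a matrix is the least rank of a matrix within Frobenius distance $\varepsilon$ of it. The notation $\tilde O$ hides powers of $\log(N/(\varepsilon\delta))$, where $\delta$ is the requested accuracy. In statements without $\delta$, take $\delta=\varepsilon$. Constants may depend on $d$, $m$, $\gamma$, and the covering and oversampling constants.

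**Theorem 2.2 (Size of the plunge region).** *If $w$ is admissible and $\Sigma$ has dimension at most $d-1$, then the $\varepsilon$-rank of $A-AZ^*A$, with $Z$ as in (2.1), is $\tilde O(N^{1-1/d})$.*

**Theorem 2.3 (No bounded $Z$ does better).** *Let $w$ be a nonzero constant multiple of $(1,v)$, with $v$ real and continuous. Suppose that $v(\cdot,\theta_0')$ is not a rational function of $e^{2\pi\mathrm i\theta_1}$ for some $\theta_0'\in\mathbb T^{d-1}$. Let $\Lambda=\{-n,\dots,n\}^d$ and $L\ge3n$.*

*For every $C_Z>0$ there are $c,\varepsilon_0>0$ such that, for all large $n$ and every matrix $Z$ with $\|Z\|\le C_Z$, at least $cN^{1-1/d}$ singular values of $A-AZ^*A$ exceed $\varepsilon_0$. The same holds in the Chebyshev setting if no coordinate of $\theta_0'$ is $0$ or $1/2$.*

Let $\Sigma_L\subset G$ be the set of grid points within one grid step of $\Sigma$. The algorithm receives $\Sigma_L$, $\gamma$, $\Lambda$ and the samples of $w$. We count exact arithmetic operations and evaluations of elementary functions.

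**Theorem 2.4 (Fast solution).** *Let $w$ be admissible and $0<\varepsilon,\delta\le1/2$. For every $b$, the deterministic Algorithm 1 returns $u=Pu$ with $\|u-u_\varepsilon\|\le\delta\|b\|$. Its cost is*

1. *$\tilde O(N^{2-2/d})$ if $\Sigma$ has dimension at most $d-1$;*
2. *$\tilde O(N+N^{3-6/d})$ if $\Sigma$ has dimension at most $d-2$.*

**Remark 2.5.** Since $\|A\|\le1$, we have $F(u_\varepsilon)\ge\varepsilon^2\|b\|^2/2$ and $F(u)-F(u_\varepsilon)\le2\|u-u_\varepsilon\|^2$. Taking $\delta=\varepsilon/2$ gives $F(u)\le2F(u_\varepsilon)$. The coefficient vector $x$ of $u$ thus satisfies
$$\|b-Ax\|+\varepsilon\|x\|\le2\inf_{y}\big\{\|b-Ay\|+\varepsilon\|y\|\big\},$$
so both the residual and the size of the coefficients are controlled.

### 2.3. The algorithm

Define the $m\times m$ matrix functions $a=w^*w+\varepsilon^2I$ and $\Pi=w^\dagger w$. We identify them with multiplication operators, and write $[X,Y]=XY-YX$.

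**Lemma 2.6.** *We have $A-AZ^*A=w[Q,\Pi]P$. Moreover, $g=au_\varepsilon-w^*b$ satisfies $Pg=0$, $\|g\|\le2\|b\|$, and*
$$u_\varepsilon=u^0+[a^{-1},Q]g,\qquad u^0=P\frac{w^*b}{|w|^2+\varepsilon^2}.$$

*Proof.* Since $w\Pi=w$, we have $wP-wP\Pi P=wQ\Pi P=w[Q,\Pi]P$.

The normal equations say that $Pg=0$. The bound on $g=w^*(wu_\varepsilon-b)+\varepsilon^2u_\varepsilon$ follows from $F(u_\varepsilon)\le\|b\|^2$. Finally, $u_\varepsilon=Pa^{-1}(w^*b+g)$, where $a^{-1}w^*=w^*/(|w|^2+\varepsilon^2)$ and $Pa^{-1}g=[P,a^{-1}]g=[a^{-1},Q]g$. ∎

Thus $u^0$ is a regularized version of $Z^*b$, and its error lies in the range of a commutator. In §3 we construct a matrix $S$ of wave packets that spans this range to high accuracy. In §4 we construct the sparse matrix $\mathbf M$ used below.

> **Algorithm 1. The wave packet AZ algorithm**
>
> **Input:** $w,\Lambda,\Sigma_L,\gamma,b,\varepsilon,\delta$. **Output:** $u\approx u_\varepsilon$.
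>
> 1. $u^0\leftarrow P\big(w^*b/(|w|^2+\varepsilon^2)\big)$
> 2. Solve $\mathbf M\,(c,c^+,c^-)=\big(S^*(w^*b-au^0),0,0\big)$
> 3. $u\leftarrow u^0+PSc$

## 3. Wave packets and the plunge region

Let $k$ be an integer parameter and put $H=kL/(\varepsilon\delta)$. A quantity is *moderate* if it is at most $H^C$, and *negligible* if it is at most $H^C2^{-k}$. Here $C$ depends only on $d,m,\gamma$. We write $X\approx Y$ if $\|X-Y\|$ is negligible.

All matrices below have moderate dimensions, so negligible entries give a negligible norm. Taking $k=\lceil C_*\log(L/(\varepsilon\delta))\rceil$ with a sufficiently large constant $C_*$ makes a negligible quantity smaller than any prescribed power of $1/H$. The constant $C_*$ is chosen last.

In §§3.1–3.3, §4 and §5, spatial distances are measured in grid steps. We use the spatial and frequency scales
$$t_j=2^j,\qquad s_j=2^{J-j},\qquad 0\le j\le J=\lceil\log_2L\rceil,$$
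so that $L\le t_js_j<2L$. Let $\Gamma\subset\mathbb Z^d/L\mathbb Z^d$ consist of the origin and all frequencies within distance one of both $\Lambda$ and its complement.

### 3.1. Wave packets

At level $j$, the centres $(p,\xi)\in[0,L)^{2d}$ range over
$$p\in\frac{L}{ks_j}\mathbb Z^d,\qquad\xi\in\frac{L}{kt_j}\mathbb Z^d .$$
Let $\psi_j(y)=\exp(-\pi|y|_2^2/t_j^2)$ for $|y|_\infty<kt_j/2$, and $\psi_j(y)=0$ otherwise. Define
$$\varphi_{j,p,\xi}(y)=\Big(\frac{\sqrt2\,L}{k^2s_jt_j^2}\Big)^{d/2}\sum_{y'\in y+L\mathbb Z^d}\psi_j(y'-p)\,e^{2\pi\mathrm i\xi\cdot y'/L},\qquad y\in G .$$
Let $S_j$ be the matrix with these columns, acting separately on each of the $m$ components.

**Lemma 3.1.** *We have $S_jS_j^*\approx I$. Each packet vanishes beyond distance $kt_j$ from $p$, and its DFT is negligible beyond distance $ks_j$ from $\xi$. Products with $S_j$ and $S_j^*$ cost $\tilde O(N)$.*

*Proof.* In $S_jS_j^*$, summation over $\xi$ retains only pairs of points that are congruent modulo $kt_j$. The support of $\psi_j$ forces such points to coincide. Hence $S_jS_j^*$ is diagonal, with entries
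$$\big(\sqrt2\,h/t_j\big)^d\sum_{p\in h\mathbb Z^d}\psi_j(y-p)^2,\qquad h=L/(ks_j)\le t_j/k .$$
Removing the truncation of the Gaussian has a negligible effect. Poisson summation then shows that these entries differ negligibly from $1$.

Poisson summation also bounds the DFT at $\kappa$, up to a negligible error, by a moderate multiple of
$$\sum_{\nu\in\mathbb Z^d}\exp\big(-\pi t_j^2|(\xi-\kappa)/L+\nu|_2^2\big).$$
This is negligible when $\operatorname{dist}(\xi,\kappa)\ge ks_j\ge kL/t_j$.

A product with $S_j$ or $S_j^*$ takes one FFT of size $(kt_j)^d$ for each of the $(ks_j)^d$ positions. ∎

### 3.2. Smoothing the two symbols

Let $q=1-\mathbf 1_\Lambda$ be the symbol of $Q$.

**Lemma 3.2.** *There is $\rho=O(k^2)$, with $\rho\ge3k$, for which the following hold for $0\le j\le J$.*

1. *For $f\in\{a,a^{-1},\Pi\}$ there are moderate functions $f_j$ on $G$, with $f_0=f$. The DFT of $f_j$ is negligible beyond distance $s_j$ from the origin, and $f_j(y)\approx f(y)$ when $\operatorname{dist}(y,\Sigma_L)\ge\rho t_j$.*
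2. *There are moderate Fourier multipliers $Q_j$ with real symbols $q_j$, with $Q_J=Q$. The convolution kernel of $Q_j$ is negligible beyond distance $t_j$, and $q_j(\kappa)=q(\kappa)$ when $\operatorname{dist}(\kappa,\Gamma)\ge\rho s_j$.*

*All of them can be computed in $\tilde O(N)$ operations.*

*Proof.* For an integer $t\ge1$, consider the convolution filter on $\mathbb Z^d$ with symbol
$$\prod_{i=1}^d\bigg[1-\Big(1-\Big(\frac{\sin\pi t\omega_i}{t\sin\pi\omega_i}\Big)^{2k}\Big)^k\bigg].$$
For $t=1$ it is the identity. Each factor lies in $[0,1]$, equals $1+O(\omega_i^{2k})$ near zero, and is at most $k4^{-k}$ for $1/t\le|\omega_i|\le1/2$. The filter is therefore exact on polynomials of degree less than $2k$ in each variable. Its kernel is real and supported within distance $k^2t$. By Parseval's identity, its $\ell^1$ norm is at most $(2k^2t+1)^{d/2}$.

Obtain $f_j$ by filtering $f$ with $t=t_j$, and $q_j$ by filtering $q$ with $t=s_j$, in both cases using FFTs. The two decay statements follow from the bound on the symbol. Since $q$ is constant on every cube that misses $\Gamma$, part 2 is proved.

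It remains to compare $f_j$ with $f$. Fix $\theta\notin\Sigma$. On the polydisc of radius $\gamma^2\operatorname{dist}(\theta,\Sigma)/10$, the Schwarz lemma gives $|w(z)-w(\theta)|\le|w(\theta)|/5$. If $w(\theta)=0$, all three functions $f$ are constant there. Otherwise $w^\sharp(z)=w(\bar z)^*$ satisfies $\operatorname{Re}(ww^\sharp)\ge|w(\theta)|^2/2$. Therefore
$$a=w^\sharp w+\varepsilon^2I,\qquad\Pi=\frac{w^\sharp w}{ww^\sharp},\qquad a^{-1}=\varepsilon^{-2}\Big(I-\frac{w^\sharp w}{ww^\sharp+\varepsilon^2}\Big)$$
are holomorphic and bounded by $4\varepsilon^{-2}$ on this polydisc.

Take $\rho$ to be a sufficiently large multiple of $k^2$. If $\operatorname{dist}(y,\Sigma_L)\ge\rho t_j$, the polydisc at $y$ has radius at least $2k^2t_j$ grid steps. By Cauchy's estimates, on the support of the filter $f$ is within $O(\varepsilon^{-2}4^{-k})$ of a polynomial on which the filter is exact. Hence $f_j(y)\approx f(y)$. ∎

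Put $f_{J+1}=0$ and $Q_{-1}=0$, and define
$$\Delta f_j=f_j-f_{j+1},\qquad\Delta Q_j=Q_j-Q_{j-1}.$$
Then $\Delta f_j$ is negligible beyond distance $2\rho t_j$ from $\Sigma_L$, and the symbol of $\Delta Q_j$ vanishes beyond distance $2\rho s_j$ from $\Gamma$. For $\Delta f_J$ and $\Delta Q_0$ these statements are vacuous.

### 3.3. The range of a commutator

Let $B_j(\tau)$ be the set of centres at level $j$ with
$$\operatorname{dist}(p,\Sigma_L)\le\tau t_j,\qquad\operatorname{dist}(\xi,\Gamma)\le\tau s_j .$$
If $\Sigma$ has dimension at most $\sigma$, then $\Sigma_L$ is covered by $O(s_j^\sigma)$ cubes of side $t_j$. By convexity, the part of $\Gamma$ in a cube of side $\ell$ is covered by $O((\ell/s)^{d-1})$ cubes of side $s$, for $1\le s\le\ell$. For $\sigma=d-1$ we obtain
$$r:=\sum_{j=0}^J|B_j(4\rho)|=\sum_{j=0}^J\tilde O\big(s_j^{d-1}t_j^{d-1}\big)=\tilde O(N^{1-1/d}).\tag{3.1}$$
For $c=(c_0,\dots,c_J)$, with $c_j$ supported on $B_j(3\rho)$, define $Sc=\sum_jS_jc_j$.

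**Lemma 3.3.** *For $f\in\{a,a^{-1},\Pi\}$ there is a matrix $C_f$ of moderate norm with $[f,Q]\approx SC_f$.*

*Proof.* Since $f=\sum_i\Delta f_i$ and $Q=Q_i+\sum_{j>i}\Delta Q_j$,
$$[f,Q]=\sum_i[\Delta f_i,Q_i]+\sum_{i<j}\Delta f_i\,\Delta Q_j-\sum_{i<j}\Delta Q_j\,\Delta f_i .\tag{3.2}$$
Say that a moderate operator $X$ has *level $i$* if, for every unit vector $u$,

- $Xu$ is negligible beyond distance $(2\rho+1)t_i$ from $\Sigma_L$, and
- its DFT is negligible beyond distance $(2\rho+1)s_i$ from $\Gamma$.

Up to negligible errors, multiplication by $\Delta f_i$ moves frequencies by at most $s_i$, while $Q_j$ and $\Delta Q_j$ move positions by at most $t_j$. Hence, for $i<j$, the operator $\Delta f_i\Delta Q_j$ has level $i$ and $\Delta Q_j\Delta f_i$ has level $j$.

The commutator $[\Delta f_i,Q_i]$ satisfies the spatial condition for level $i$ for the same reason. In the Fourier basis its entries are, up to normalization,
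$$\widehat{\Delta f_i}(\kappa-\kappa')\,\big(q_i(\kappa')-q_i(\kappa)\big).$$
The first factor is negligible unless $\operatorname{dist}(\kappa,\kappa')\le s_i$. In that case the second factor vanishes if $\operatorname{dist}(\kappa,\Gamma)>(2\rho+1)s_i$. So this commutator has level $i$ too.

If $X$ has level $i$, Lemma 3.1 gives $X\approx S_i(S_i^*X)$, and the rows of $S_i^*X$ outside $B_i(3\rho)$ are negligible. Discard those rows and sum over (3.2). ∎

*Proof of Theorem 2.2.* Lemmas 2.6 and 3.3 give $A-AZ^*A\approx-wSC_\Pi P$. The right-hand side has rank at most $mr$, and the Frobenius norm of the error is below $\varepsilon$ for large $C_*$. Now use (3.1). ∎

### 3.4. The lower bound

*Proof of Theorem 2.3.* Put $v_0=v(\cdot,\theta_0')$, and let $\mathcal H$ be the Hardy space of the circle. Let $A_0:\mathcal H\oplus\mathcal H\to L^2$ be multiplication by $w(\cdot,\theta_0')$. Its range is the orthogonal sum of $\mathcal H$ and the range of the Hankel operator $h\mapsto P_-(v_0h)$, where $P_-$ projects onto negative frequencies.

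A Hankel operator with continuous symbol $v_0$ is compact (Hartman), and it has finite rank only if $P_-v_0$ is rational (Kronecker); see [15, Ch. 1]. Since $v_0$ is real and not rational, the rank is infinite. The range of $A_0$ is therefore not closed, and the spectrum of $A_0^*A_0$ contains a point $\sigma^2$ with $0<\sigma<1/(4C_Z)$.

Let $\beta>0$ be small, and put $W=w^*w$ and $W_0=W(\cdot,\theta_0')$. Choose the following, independently of $n$:

- a polynomial $U\in\mathcal H\oplus\mathcal H$ of norm one with $\|(A_0^*A_0-\sigma^2)U\|\le\beta$;
- a neighbourhood $V$ of $\theta_0'$ such that $\|W-W_0\|\le\beta$ on $\mathbb T\times V$;
- a trigonometric polynomial $\chi(\theta')$ of $L^2$ norm one with $|\chi|\le\beta$ outside $V$. Let $D$ be its degree.

Consider the functions
$$u(\theta)=e^{-2\pi\mathrm in\theta_1}U(\theta_1)\chi(\theta')h(\theta'),$$
where $h$ has frequencies in $(2D+1)\mathbb Z^{d-1}\cap[-n+D,n-D]^{d-1}$. For large $n$ they form a subspace of the range of $P$ of dimension at least $c'n^{d-1}$, with $c'>0$.

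The translates of the spectrum of $\chi$ are disjoint, so $\|\chi h\|_{L^2}=\|h\|_{L^2}$. The same identity holds for normalized grid norms. Thus the part of $u$ outside $\mathbb T\times V$ has norm at most $\beta\|u\|$, and $\|(W-W_0)u\|\le3\beta\|u\|$.

Approximate $W_0$ uniformly within $\beta$ by a trigonometric polynomial. For large $n$, the $\theta_1$-frequencies of its product with $u$ stay near $-n$. Since $L\ge3n$, the projection $P$ acts on this product exactly as the shifted Hardy projection. It follows that
$$\|(A^*A-\sigma^2)u\|\le6\beta\|u\|.\tag{3.3}$$
For small $\beta$, the min-max principle gives at least $c'n^{d-1}$ singular values of $A$ in $[\sigma/2,2\sigma]$. Let $D_1$ be their diagonal matrix, and let $U_1,V_1$ contain the corresponding singular vectors. Then
$$U_1^*(A-AZ^*A)V_1=D_1\big(I-V_1^*Z^*U_1D_1\big).$$
Since $\|Z\|\,\|D_1\|\le1/2$, all singular values of this matrix are at least $\sigma/4$. This proves the Fourier case.

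In the Chebyshev case, choose $V$ disjoint from its reflections. The reflections of $u$ that change the sign of $\theta_1$ are orthogonal to $u$ for large $n$. The other nontrivial reflections have inner product $O(\beta)\|u\|^2$ with $u$. Averaging over reflections is therefore bounded below on our subspace, and it commutes with $A^*A$. So (3.3) holds on an even subspace of the same dimension, with $6$ replaced by a constant depending on $d$. The rest of the argument is unchanged. ∎

## 4. A sparse system for the correction

The correction $u_\varepsilon-u^0$ is close to $Sc$ for some $c$. However, the matrices $S^*aS$ and $S^*QS$ need not be sparse, because a packet interacts with many packets at distant levels. We pass these interactions from each level to the next through auxiliary unknowns.

### 4.1. Local quadratic forms

Let $\mathbf c=(c,c^+,c^-)$, where $c_j^\pm$ are supported on $B_j(4\rho)$ and $c_J^+=c_0^-=0$. Write
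$$u_j=S_jc_j,\qquad v_j^\pm=S_jc_j^\pm,\qquad T_j=R_jS_j^*S_{j+1}R_{j+1},$$
where $R_j$ is the coordinate projection onto $B_j(4\rho)$. Let $K\mathbf c$ be the vector of residuals
$$c_j^+-T_j(c_{j+1}+c_{j+1}^+),\qquad c_{j+1}^--T_j^*(c_j+c_j^-),\qquad0\le j<J.\tag{4.1}$$
Define the Hermitian forms
$$\begin{aligned}
\mathcal A(\mathbf c)&=\sum_j\big\langle a_j(u_j+v_j^+),u_j+v_j^+\big\rangle-\big\langle a_{j+1}v_j^+,v_j^+\big\rangle,\\
\mathcal Q(\mathbf c)&=\sum_j\big\langle Q_j(u_j+v_j^-),u_j+v_j^-\big\rangle-\big\langle Q_{j-1}v_j^-,v_j^-\big\rangle.
\end{aligned}\tag{4.2}$$

Call two centres at levels $j,j'$ *neighbours* if $|j-j'|\le1$ and
$$\operatorname{dist}(p,p')\le4k\max(t_j,t_{j'}),\qquad\operatorname{dist}(\xi,\xi')\le4k\max(s_j,s_{j'}).$$
Each centre has $O(k^{4d})$ neighbours. By Lemmas 3.1 and 3.2, all entries of the matrices in (4.1) and (4.2) between non-neighbours are negligible. We set them to zero. We also allow negligible errors in the other entries, keeping the two forms Hermitian.

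**Lemma 4.1.** *Every $c$ has an extension $\mathbf c$ with $K\mathbf c=0$. There are a constant $C$ and a negligible $\eta$ such that every $\mathbf c$ satisfies $\|\mathbf c\|\le H^C(\|c\|+\|K\mathbf c\|)$ and*
$$\big|\mathcal A(\mathbf c)-\langle aSc,Sc\rangle\big|+\big|\mathcal Q(\mathbf c)-\|QSc\|^2\big|\le\eta\|c\|^2+H^C\big(\|c\|+\|K\mathbf c\|\big)\|K\mathbf c\| .$$

*Proof.* Given $c$ and the residuals, (4.1) determines $c^+$ and $c^-$ by substitution. We have $\|T_j\|\le2$, so products of these matrices have norm at most $2^J<2L$. This proves the first assertion and the bound on $\|\mathbf c\|$.

For the last inequality we construct a particular extension of $c$. Suppose that $\|c\|=1$. Put $u_{>j}=\sum_{i>j}u_i$, with similar notation for other ranges of indices, and let $\mathbf c^\natural$ be the extension with
$$c_j^+=R_jS_j^*u_{>j},\qquad c_j^-=R_jS_j^*u_{<j}.$$

The DFT of $u_{>j}$ is negligible beyond distance $(3\rho+k)s_j/2$ from $\Gamma$. Hence $S_j^*u_{>j}$ is negligible at centres with $\operatorname{dist}(\xi,\Gamma)>4\rho s_j$. The only significant coefficients that $R_j$ removes are thus at centres with $\operatorname{dist}(p,\Sigma_L)>4\rho t_j$. Since $S_jS_j^*\approx I$,
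$$v_j^+\approx u_{>j}\quad\text{within distance }(4\rho-k)t_j\text{ of }\Sigma_L.\tag{4.3}$$

Packets in $B_j(4\rho)$ are supported within distance $(4\rho+k)t_j\le(4\rho-k)t_{j+1}$ of $\Sigma_L$. On that set, (4.3) at level $j+1$ gives $u_{>j}\approx u_{j+1}+v_{j+1}^+$. Taking inner products with these packets shows that the first residual in (4.1) is negligible.

Next, telescope the sequence $\langle a_ju_{\ge j},u_{\ge j}\rangle$:
$$\langle aSc,Sc\rangle=\sum_j\Big(\langle a_ju_j,u_j\rangle+2\operatorname{Re}\langle a_ju_j,u_{>j}\rangle+\langle\Delta a_j\,u_{>j},u_{>j}\rangle\Big).$$
Both $u_j$ and $\Delta a_j$ are negligible outside the set in (4.3). We may therefore replace $u_{>j}$ by $v_j^+$ in the $j$th term, which then becomes the $j$th term of $\mathcal A$. Thus $\mathcal A(\mathbf c^\natural)\approx\langle aSc,Sc\rangle$.

The localization properties used here are symmetric under exchanging space with frequency and reversing the levels. The counterpart of (4.3) says that the DFTs of $v_j^-$ and $u_{<j}$ differ negligibly within distance $(4\rho-k)s_j$ of $\Gamma$. This makes the second residual in (4.1) negligible. Telescoping $\langle Q_ju_{\le j},u_{\le j}\rangle$ then gives $\mathcal Q(\mathbf c^\natural)\approx\|QSc\|^2$.

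By homogeneity, $\|K\mathbf c^\natural\|$ is at most a negligible multiple of $\|c\|$ for every $c$. If $\mathbf c$ is any extension of $c$, then $\mathbf c-\mathbf c^\natural$ has first component zero, so
$$\|\mathbf c-\mathbf c^\natural\|\le H^C\big(\|K\mathbf c\|+\|K\mathbf c^\natural\|\big).$$
The two forms have moderate norm. Comparing their values at $\mathbf c$ and $\mathbf c^\natural$ completes the proof. ∎

### 4.2. Accuracy of the algorithm

For positive parameters $\mu,\lambda,\nu$, define the Hermitian matrix $\mathbf M$ by
$$\langle\mathbf M\mathbf c,\mathbf c\rangle=\mathcal A(\mathbf c)+\mu\mathcal Q(\mathbf c)+\lambda\|c\|^2+\nu\|K\mathbf c\|^2 .$$
It has order at most $3mr$ and $\tilde O(1)$ nonzero entries in each row.

**Proposition 4.2.** *The parameters can be chosen, independently of $b$, so that $\mathbf M$ is positive definite, $\|\mathbf M\|$ and $\|\mathbf M^{-1}\|$ are moderate, and the output of Algorithm 1 satisfies $\|u-u_\varepsilon\|\le\delta\|b\|$.*

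*Proof.* By linearity we may take $\|b\|=1$. Lemmas 2.6 and 3.3 give a vector $c_*$ and a constant $C_1$ with
$$u^0+Sc_*\approx u_\varepsilon,\qquad\|c_*\|\le H^{C_1}.$$
Choose $\mu=16(\varepsilon\delta)^{-2}$ and $\lambda=(\varepsilon\delta)^2/(8H^{2C_1})$, and put $\mathcal E(v)=\langle av,v\rangle+\mu\|Qv\|^2$. Take $\nu$ to be a sufficiently large fixed power of $H$, and then take $C_*$ large. Lemma 4.1 and the arithmetic-geometric mean inequality give
$$\big|\mathcal A(\mathbf c)+\mu\mathcal Q(\mathbf c)-\mathcal E(Sc)\big|\le\tfrac\lambda2\|c\|^2+\tfrac\nu2\|K\mathbf c\|^2 .\tag{4.4}$$
Consequently
$$\langle\mathbf M\mathbf c,\mathbf c\rangle\ge\mathcal E(Sc)+\tfrac\lambda2\|c\|^2+\tfrac\nu2\|K\mathbf c\|^2 .\tag{4.5}$$
Together with the bound on $\|\mathbf c\|$ in Lemma 4.1, this proves the assertions about $\mathbf M$.

The vector $\mathbf c$ computed in step 2 minimizes
$$\Psi(\mathbf c)=F(u^0)+\langle\mathbf M\mathbf c,\mathbf c\rangle-2\operatorname{Re}\langle w^*b-au^0,Sc\rangle .$$
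Let $F_\mu(v)=F(v)+\mu\|Qv\|^2$ for arbitrary grid functions $v$. Since $Qu^0=0$, replacing the quadratic term of $\Psi$ by $\mathcal E(Sc)$ gives exactly $F_\mu(u^0+Sc)$.

Extend $c_*$ to $\mathbf c_*$ with $K\mathbf c_*=0$, and put $v=u^0+Sc$. By (4.5) and (4.4),
$$F_\mu(v)\le\Psi(\mathbf c)\le\Psi(\mathbf c_*)\le F_\mu(u^0+Sc_*)+2\lambda\|c_*\|^2\le F(u_\varepsilon)+\tfrac12(\varepsilon\delta)^2 .$$
On the other hand, $Pg=0$ and $\|g\|\le2$ imply
$$\begin{aligned}
F_\mu(v)-F(u_\varepsilon)&=\langle a(v-u_\varepsilon),v-u_\varepsilon\rangle+2\operatorname{Re}\langle g,Qv\rangle+\mu\|Qv\|^2\\
&\ge\varepsilon^2\|v-u_\varepsilon\|^2-4/\mu .
\end{aligned}$$
Hence $\|v-u_\varepsilon\|\le\delta$. The output is $Pv$, and $Pu_\varepsilon=u_\varepsilon$, so it satisfies the same bound. ∎

## 5. Computational cost

We now complete the proof of Theorem 2.4.

### 5.1. Assembly

Steps 1 and 3, and the right-hand side of step 2, cost $\tilde O(N)$ by Lemma 3.1. The sets $B_j$ can be found at the same cost from cumulative sums of the indicators of $\Sigma_L$ and $\Gamma$.

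Each block in (4.1) and (4.2) is a submatrix of some $S_j^*XS_{j'}$, where $X$ is a multiplication operator or a Fourier multiplier. It can thus be applied in $\tilde O(N)$ operations. We recover it by the standard method of probing. Colour its columns greedily with $\tilde O(1)$ colours, so that no row has two neighbours of the same colour. Applying the block to the indicator vector of each colour gives all retained entries with negligible error. After symmetrization, this assembles $\mathbf M$ in $\tilde O(N)$ operations.

### 5.2. Singular sets of codimension one

In exact arithmetic, conjugate gradients solves a positive definite system in at most as many steps as its order [9]. Here that order is $O(r)$ and each step costs $\tilde O(r)$. By (3.1), the total cost is $\tilde O(N+r^2)=\tilde O(N^{2-2/d})$. This proves part 1 of Theorem 2.4. ∎

**Remark 5.1.** Finite termination of conjugate gradients is unreliable in floating point arithmetic, but the cost of the sparse solve does not depend on it. Kelner [12] solves a nonsingular system of order $n$, with $z$ nonzero entries of logarithmic bit length and condition number $\kappa$, to relative residual $\tau$ in $\tilde O(zn\log(\kappa/\tau))$ bit operations. Suppose that $\varepsilon,\delta\ge N^{-O(1)}$. By Proposition 4.2 our system is then polynomially conditioned, so it may be rounded to $O(\log N)$ bits and solved to inverse polynomial accuracy. This takes $\tilde O(r^2)$ bit operations.

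### 5.3. Singular sets of codimension two

Here we use a Cholesky factorization with nested dissection [7] in the *frequency* variable. Attach to each unknown at level $j$, with centre $(p,\xi)$, the closed frequency cube of radius $8ks_j$ about $\xi$. If $\mathbf M$ couples two unknowns, then their cubes intersect and their levels differ by at most one.

*The cuts.* Let $U$ be a frequency box with longest side $\ell$. Call an unknown *small for $U$* if $s_j\le2\ell$. By the covering bounds of §3.3 with $\sigma=d-2$, the number of small unknowns at level $j$ whose cubes meet $U$ is
$$\tilde O\big(s_j^{d-2}(\ell/s_j)^{d-1}\big)=\tilde O(\ell^{d-1}/s_j).$$
Cut $U$ perpendicularly to its longest side, at a uniformly distributed point of the middle third. The cut meets a given cube with probability $O(ks_j/\ell)$. Summing over the levels, there is a cut that meets the cubes of only
$$n_U=\tilde O(\ell^{d-2})\tag{5.1}$$
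small unknowns. Such a cut can be found by sorting the endpoints of the cubes.

First open up the frequency torus with $d$ coordinate hyperplanes, chosen by the same averaging. At this stage all unknowns are small, and $\tilde O(L^{d-2})$ cubes are met. Say that an unknown *belongs to $U$* if its cube lies in the interior of $U$. Cut recursively every box to which some unknown belongs.

The sides of each box differ by a factor of at most three, and $d$ successive cuts reduce the longest side to at most two thirds of its length. Boxes of comparable size therefore have bounded overlap. This has two consequences.

- For each unknown, there are only $\tilde O(1)$ boxes that meet its cube and for which it is small. In particular, finding all the cuts costs $\tilde O(r)$.
- Only $\tilde O((L/\ell)^{d-1})$ boxes with longest side in $[\ell,2\ell)$ are cut, since each lies within distance $\tilde O(\ell)$ of $\Gamma$.

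*The elimination.* Work from the leaves to the root. At $U$, eliminate the unknowns that belong to $U$ but to neither child. There are at most $n_U$ of them. The unknowns that meet the initial hyperplanes are eliminated last, at cost $\tilde O(L^{3(d-2)})$.

The only other unknowns involved at $U$ are those that do not belong to $U$ but are coupled in $\mathbf M$ to an unknown that does. They are small for $U$, and their cubes meet a face of $U$. For a face $E$, let $n_{U,E}$ count the unknowns that are small for $U$ and whose cubes meet $E$. The dense elimination at $U$ costs
$$O\Big(n_U^3+\sum_En_{U,E}^3\Big).$$

Each face lies in the cut of an ancestor $U'$ or in an initial hyperplane. Fix $U'$ and sum over the pairs $(U,E)$ with $E$ in its cut. Every unknown counted by $n_{U,E}$ is also counted by $n_{U'}$, and it occurs in only $\tilde O(1)$ terms. Hence $\sum n_{U,E}=\tilde O(n_{U'})$, and so $\sum n_{U,E}^3=\tilde O(n_{U'}^3)$. The initial hyperplanes are treated in the same way.

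By (5.1), the factorization and the triangular solves cost
$$\sum_{\ell\le L\text{ dyadic}}\tilde O\big((L/\ell)^{d-1}\ell^{3(d-2)}\big)=\tilde O\big(L^{d-1}+L^{3d-6}\big).$$
Adding the cost of §5.1 proves part 2 of Theorem 2.4. ∎

## 6. Examples

We use Chebyshev variables $x_i=\cos2\pi\theta_i$ and omit the constant factors that ensure $|w|\le1$.

### 6.1. Point and edge singularities

Let $\varrho=x_1^2+x_2^2$, and let $\Sigma$ be its zero set in $\mathbb T^d$. Then $\varrho(\theta)$ is comparable to $\operatorname{dist}(\theta,\Sigma)^2$. For small $\gamma$, we have $|\varrho(z)-\varrho(\theta)|\le\varrho(\theta)/2$ on the polydisc of Definition 2.1. Thus $(1,\varrho^\alpha)$ and $(1,\varrho^\alpha\log\varrho)$ are admissible for every $\alpha>0$, and $\Sigma$ has dimension $d-2$.

For $d=2$, the weight $(1,\sqrt\varrho)$ is the example of [6, §5.2]. At $\theta_2=1/8$, the function $\sqrt\varrho=(\cos^22\pi\theta_1+1/2)^{1/2}$ has complex branch points, so Theorem 2.3 applies. For small fixed $\varepsilon$, the rank left open in [6] is therefore $\sqrt N$ up to logarithmic factors. The randomized solvers used there factor a dense matrix with at least this many columns, at a cost of order at least $N^2$. Algorithm 1 costs $\tilde O(N)$.

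For $d=3$, these weights are singular along a line, and the cost is again $\tilde O(N)$. The same holds for the point singularity $(x_1^2+x_2^2+x_3^2)^\alpha$.

### 6.2. Sum frames on irregular domains

Multiplying the bivariate weights by the indicator of $\{\varrho<0.81\}$ adds a smooth curve to $\Sigma$. This gives the disk example of [6, §5.3], which is thus solved in $\tilde O(N)$ operations. The disk can be replaced by any Lipschitz domain whose closure lies in the open square. For the corresponding domains in three dimensions the cost is $\tilde O(N^{4/3})$.

Weights that are singular along the whole boundary of the disk, such as $(0.81-\varrho)_+^\alpha$, may also be added. They are admissible because $|0.81-\varrho|$ is comparable to the distance from the curve.

### 6.3. Weighted least squares

For $m=1$ and data $wb$, we obtain a weighted least squares problem. The weight may vanish along a curve, as $|0.81-\varrho|^\alpha$ does, in order to discount data near a discontinuity. The method of [6, §7] trades accuracy in the weighted problem against speed. For such weights in two dimensions, Algorithm 1 computes the regularized weighted solution to any prescribed accuracy in $\tilde O(N)$ operations.

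## 7. Concluding remarks

For admissible weighted sum frames, the part of the problem left unsolved by $Z$ has a sparse description as well as low rank. Using both properties lowers the complexity of the AZ algorithm by a factor of $N$, up to logarithms.

The results are asymptotic. The powers of the logarithm in our construction are large, and we have neither implemented the algorithm nor analysed all of its steps in floating point arithmetic. The samples must lie on a regular grid. Finally, for sum frames with singular surfaces in three dimensions we obtain $\tilde O(N^{4/3})$, and our argument does not decide whether nearly linear cost is possible there.
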